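# A New Look at Replicability: How to Do Linear Regression with $d^{2+o(1)}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner is replicable if two runs with the same random seed and independent data return exactly the same answer with probability at least $1-\rho$. We determine, up to a subpolynomial factor, the cost of this requirement in linear regression when the learner chooses its measurements. For every compact design set spanning $\mathbb R^d$, predicting all mean responses to accuracy $\varepsilon$ takes $d^{2+o(1)}/(\varepsilon^2\rho^2)$ samples. The best general bound available from earlier techniques is cubic in $d$, and the exponent 2 is needed in the worst case even without replicability. The improvement comes from adaptivity. For each fixed number $J$ of rounds, the worst-case sample complexity is
$$\frac{d^2}{\varepsilon^2}\left[\Big(\frac d{\rho^2}\Big)^{1/J}+\frac1{\rho^2}\right]$$
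up to logarithmic factors. As applications, we obtain replicable algorithms with nearly quadratic dependence on the dimension for best-arm identification in linear bandits and for linear Markov decision processes with a generative model.

## 1 Introduction

The design of experiments for linear models is a classical subject. By the theorem of Kiefer and Wolfowitz (1960), a design fixed in advance predicts all mean responses to accuracy $\varepsilon$ from $O(d^2/\varepsilon^2)$ samples. Adaptivity does not improve this order in the worst case. On standard design sets such as the ball and the cube, it saves at most logarithmic factors even for best-arm identification (Maiti et al., 2026).

Replicability, formalized by Impagliazzo et al. (2022), is expensive in high dimension. For mean estimation it multiplies the sample complexity by about $d$ (Bun et al., 2023; Hopkins et al., 2024). The same happens for $d$ independent coins, even when they are sampled adaptively (Hopkins et al., 2024; 2025). Replicable least-squares estimators with a polynomial overhead in $d$ were built for bandits by Esfandiari et al. (2023) and for reinforcement learning by Eaton et al. (2025). The best general bound that we know how to derive from this literature is $\tilde O(d^3/(\varepsilon^2\rho^2))$. It combines a Kiefer–Wolfowitz design with optimal replicable mean estimation.

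This leaves the exponent of $d$ between 2 and 3. Must replicable regression pay the extra factor $d$? Does the answer depend on the design set? Can the freedom to choose measurements help, and how many rounds does it need?

In this paper we show that the exponent is 2 for every design set. Earlier estimators collect their data first and round afterwards, so they must measure accurately in every direction in which a rounding boundary might lie. Our learner alternates between measuring and rounding. Each round identifies a smaller set of directions that can still affect the answer, and the next round measures only those. We also prove that the resulting trade-off between rounds and samples is optimal on the Euclidean ball. In particular, no fixed design improves on the cubic exponent there.

Several ingredients are borrowed. Stable rounding by shared randomness is due to Kindler et al. (2008), and coupling through shared exponential clocks is a standard device (see Li and Anantharam, 2021). Our random objective has the form of a hierarchical random energy model (Castellana et al., 2010). A multiscale construction with a similar subpolynomial loss appears in the tiling problem of Naor and Regev (2023). Our lower bounds start from the passage from replicable algorithms to partitions used by Impagliazzo et al. (2022) and Hopkins et al. (2024). The new parts are a partition that can be decoded with few adaptive measurements and a round-by-round lower bound for such decoding.

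## 2 Problem Formulation

### 2.1 Linear Regression as Adaptive Measurement

A *design set* is a known compact set $\mathcal A\subset\mathbb R^d$ that spans $\mathbb R^d$. An *environment* consists of an arbitrary vector $\theta\in\mathbb R^d$ and a noise distribution for each $a\in\mathcal A$. A query at $a$ returns $\langle a,\theta\rangle$ plus a fresh draw of the noise.

We say that $\xi$ has *variance proxy* $\tau^2$ if $\mathbb E e^{s\xi}\le e^{s^2\tau^2/2}$ for all real $s$. Every noise distribution is assumed to have variance proxy 1.

The error of an estimate $\hat\theta$ is its largest prediction error,
$$\|\hat\theta-\theta\|_{\mathcal A}=\max_{a\in\mathcal A}|\langle a,\hat\theta-\theta\rangle| .$$
For the Euclidean unit ball $\mathcal A=B_2^d$, this is the Euclidean norm, which we write as $|\cdot|$. A learner is *$(\varepsilon,\delta)$-accurate* if, in every environment, its error is at most $\varepsilon$ with probability at least $1-\delta$.

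A learner has *$J$ rounds* if it makes its queries in $J$ batches, each determined by its random seed and the earlier responses. It *uses $n$ samples* if it never makes more than $n$ queries.

### 2.2 The Replicability Property

A learner is *$\rho$-replicable* if, in every environment, two runs with the same seed and independent noise return the same vector with probability at least $1-\rho$. The probability is over the seed and the noise. The requirement concerns only the output, so the two runs may make different queries.

Fix $\varepsilon,\rho,\delta\in(0,1]$. Let $n_J(\mathcal A)$ be the smallest number of samples used by a $J$-round learner that is $(\varepsilon,\delta)$-accurate and $\rho$-replicable. Let $n_\infty(\mathcal A)$ be the same quantity with no limit on rounds. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

## 3 Replicable Regression

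### 3.1 Existence of Nearly Quadratic Learners

**Theorem 1 (existence).** *Let $\mathcal L=C\log(2d/(\rho\delta))$ for a sufficiently large absolute constant $C$. For every design set and every $1\le J\le d$,*
$$n_J(\mathcal A)\le \mathcal L^{2J+6}\,\frac{d^2}{\varepsilon^2}\left[\Big(\frac d{\rho^2}\Big)^{1/J}+\frac1{\rho^2}\right].$$

**Proof sketch:** After a random change of coordinates, the task is to round an unknown point to a nearby point of $\mathbb Z^d$. We arrange the coordinates in a tree of depth $J$. A lattice point is scored by its distance from the unknown point, together with a shared random bonus at every node. The bonuses shrink towards the root.

Each node then has a short list of nearly best partial roundings, and these are assembled from the lists of its children. Comparing two members of a list requires one linear functional of $\theta$. The learner can therefore climb the tree, one level per round, measuring only those functionals. Appendix A gives the full proof. ∎

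The bracket in Theorem 1 is at most $2d^{1/J}\rho^{-2}$. Taking $J=\lceil\sqrt{\log d/\log\mathcal L}\,\rceil$ gives the following bound.

**Corollary 1.** *For $d\ge2$ and every design set,*
$$n_\infty(\mathcal A)\le 2\mathcal L^{8}\,e^{3\sqrt{\log d\,\log \mathcal L}}\;\frac{d^2}{\varepsilon^2\rho^2}.$$

If $1/\rho$ and $1/\delta$ are at most polynomial in $d$, the leading factor is $\exp(O(\sqrt{\log d\log\log d}))=d^{o(1)}$.

### 3.2 Running-Time Analysis

The learner behind Corollary 1 searches through superpolynomially many candidates. A tree of constant degree avoids this at an arbitrarily small cost in the exponent.

We count real arithmetic operations and allow random access to the seed. We also assume that two geometric objects are supplied for $\mathcal A$: the matrix in Lemma 2(a), and a routine that writes a vector as a signed combination of design points as in Lemma 3. Both are trivial for the Euclidean ball.

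**Theorem 2 (efficiency).** *In this model, for every fixed $\alpha\in(0,1]$, there is an $(\varepsilon,\delta)$-accurate, $\rho$-replicable learner that runs in time polynomial in $d/(\varepsilon\rho\delta)$ and uses*
$$O_\alpha\!\left(\Big(\frac d{\rho\delta}\Big)^{\alpha}\frac{d^2}{\varepsilon^2\rho^2}\right)$$
*samples.*

**Proof sketch:** Let the bonuses shrink by a large constant factor per level. The lists then have size a small power of $d/(\rho\delta)$, and only a constant number of lists are combined at each node. Appendix B gives the full proof. ∎

## 4 Limits of Replicable Regression

Both lower bounds hold even for learners that only have to work under standard Gaussian noise.

**Theorem 3 (necessity).** *If $\rho,\delta\le1/80$, then for every design set,*
$$n_\infty(\mathcal A)\ge\frac{d^2}{4096\,\varepsilon^2\rho^2}.$$

**Proof sketch:** For a good seed, most parameters have one dominant output. Parameters with different dominant outputs are more than $1/\sqrt n$ apart. The Brunn–Minkowski inequality shows that the gaps between the resulting cells occupy a fraction of order $d/(\varepsilon\sqrt n)$ of the space, and this fraction must be $O(\rho)$. Appendix C gives the full proof. ∎

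**Corollary 2.** *If $\rho,\delta\le1/80$ and their reciprocals are at most polynomial in $d$, then*
$$n_\infty(\mathcal A)=\frac{d^{2+o(1)}}{\varepsilon^2\rho^2}$$
*uniformly over all design sets.*

Without replicability, the geometry matters: the standard basis needs about $d\log d/\varepsilon^2$ samples, whereas the ball needs about $d^2/\varepsilon^2$. With replicability, all design sets cost the same up to a factor $d^{o(1)}$.

**Theorem 4 (rounds).** *For every $J\ge1$ there is $c_J>0$ such that, whenever $\rho,\delta\le1/2000$,*
$$n_J(B_2^d)\ge c_J\,\frac{d^2}{\varepsilon^2}\left[\frac{(d/\rho^2)^{1/J}}{\log(d/\rho)}+\frac1{\rho^2}\right].$$

**Proof sketch:** Under a Gaussian prior, we follow the posterior probability of the cell containing $\theta$. A round can measure only a few directions very precisely, and these carry little information. Hypercontractivity limits what the remaining directions reveal. Uncertainty about the cell therefore survives until the last round, where Gaussian isoperimetry turns it into a failure of replication. Appendix D gives the full proof. ∎

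For fixed $\rho$ and $\delta$, the optimal worst-case exponents with one, two and three rounds are thus $3$, $5/2$ and $7/3$.

## 5 Extensions to Bandits and Reinforcement Learning

In this section, $1/\rho$, $1/\delta$ and the horizon $H$ are at most polynomial in $d$. Applying Corollary 1 with accuracy $\varepsilon/2$ and maximizing $\langle a,\hat\theta\rangle$, with a fixed rule for ties, gives the first application.

**Corollary 3.** *In any linear bandit with a compact action set, an $\varepsilon$-optimal arm can be identified $\rho$-replicably, with probability at least $1-\delta$, from at most $d^{2+o(1)}/(\varepsilon^2\rho^2)$ samples.*

Next consider a finite episodic Markov decision process with rewards in $[0,1]$ and known features $\phi(s,a)\in\mathbb R^d$. Suppose that it is linear (Jin et al., 2020), so that $\mathbb E[r_h+V(s')\mid s,a]$ is linear in $\phi(s,a)$ for every step $h$ and every function $V$. A generative model supplies a draw of $(r_h,s')$ at any requested $(h,s,a)$.

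**Corollary 4.** *With a generative model, an $\varepsilon$-optimal policy can be found $\rho$-replicably, with probability at least $1-\delta$, from at most $d^{2+o(1)}H^7/(\varepsilon^2\rho^2)$ samples.*

Appendix E gives the proof. We have not optimized the dependence on $H$. The exponent 2 is necessary in the worst case already for non-replicable linear bandits (Wagenmaker et al., 2022).

## 6 Final Remarks

Adaptive design removes all but a subpolynomial part of the worst-case overhead in the dimension that replicability imposes on linear regression. We have not determined whether the remaining factor $d^{o(1)}$ can be made polylogarithmic. Our results also make no claim about replicable regret minimization, where the entire sequence of actions must agree across runs.

# Appendix

## A Proof of Theorem 1 (existence)

We prove a statement with free parameters, which will also give Theorem 2. Let $C_0$ be a sufficiently large absolute constant.

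**Proposition 1.** *Let $1\le J\le d$, and let $k_1,\dots,k_J$ be positive integers with product at least $d$. Let*
$$\Lambda\ge C_0\log\frac{2d}{\rho\delta},\qquad 1\le t\le\frac\Lambda{16},\qquad q=\frac{2\Lambda}t .$$
*Put $\gamma_j=1$ for $j<J$ and $\gamma_J=\rho/(2t)$. There is a $J$-round, $(\varepsilon,\delta)$-accurate, $\rho$-replicable learner whose number of samples is at most*
$$C\Lambda^6e^{4t}q^{2J}\,\frac{d^2}{\varepsilon^2}\,\max_j\frac{k_j}{\gamma_j^2}.\tag{1}$$

To deduce Theorem 1, take $t=1$, $\Lambda=C_0\log(2d/(\rho\delta))$ and $Q=(d/\rho^2)^{1/J}$. Choose $k_j=\lceil Q\rceil$ for $j<J$ and $k_J=\lceil\rho^2Q\rceil$. Their product is at least $\rho^2Q^J=d$, and $\max_jk_j/\gamma_j^2\le4(Q+\rho^{-2})$.

### A.1 Three tools

A standard Gumbel variable is a variable $G$ such that $e^{-G}$ is exponential with rate 1.

**Lemma 1.** *Let $(\mu_y)$ be a countable family with $Z=\sum_ye^{\mu_y}<\infty$. Let $X_y=\mu_y+G_y$, where the $G_y$ are independent standard Gumbel variables. The maximum of the $X_y$ is attained almost surely. For $s\ge0$ and every integer $r\ge1$, the set $N(s)=\{y:X_y\ge\max X-s\}$ satisfies*
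$$\Pr(y\in N(s))\le \frac{e^{s+\mu_y}}Z,\qquad \mathbb E|N(s)|\le e^s,\qquad \Pr(|N(s)|>r)\le(1-e^{-s})^r .$$

*Proof.* The variables $E_y=e^{-X_y}$ are independent exponentials with rates $e^{\mu_y}$. Regard them as first arrivals of independent Poisson processes. The superposition has rate $Z$ and arrival times $\Gamma_1<\Gamma_2<\cdots$, so $\min_y E_y=\Gamma_1$ is attained.

We have $y\in N(s)$ exactly when $e^{-s}E_y\le\min_{y'\ne y}E_{y'}$. This has probability $e^{s+\mu_y}/(e^{s+\mu_y}+Z-e^{\mu_y})$, which gives the first two bounds.

If $|N(s)|>r$, then $\Gamma_1/\Gamma_{r+1}\ge e^{-s}$. This ratio is distributed as the minimum of $r$ independent uniform variables, which gives the third bound. ∎

Let $K=\operatorname{conv}(\mathcal A\cup-\mathcal A)$. The norm $\|\cdot\|_K$ with unit ball $K$ is dual to $\|\cdot\|_{\mathcal A}$. Let $g$ be a standard Gaussian vector in $\mathbb R^d$.

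**Lemma 2.** *(a) There is an invertible matrix $T$ such that $\ell=\mathbb E\|Tg\|_K$ and $\ell_*=\mathbb E\|T^{-\top}g\|_{\mathcal A}$ satisfy $\ell\ell_*\le Cd\log(2d)$.*

*(b) For any norm, any fixed vector $w$, a uniformly random orthogonal matrix $U$, and $\Lambda\ge2$,*
$$\Pr\Big(\|Uw\|>5\sqrt{\Lambda/d}\;|w|\;\mathbb E\|g\|\Big)\le6e^{-\Lambda}.$$

*Proof.* Part (a) is the $\ell$-position theorem of Figiel and Tomczak-Jaegermann (1979) combined with Pisier's estimate of the $K$-convexity constant. See Pisier (1989, Chapter 3).

For (b), put $m=\mathbb E\|g\|$. Every $z$ in the dual unit ball satisfies $m\ge\mathbb E|\langle z,g\rangle|=\sqrt{2/\pi}\,|z|$. The norm is therefore $\sqrt{\pi/2}\,m$-Lipschitz, and Gaussian concentration gives
$$\Pr\big(\|g\|>(1+\sqrt{\pi\Lambda})m\big)\le e^{-\Lambda}.$$
The direction $g/|g|$ is uniform and independent of $|g|$. By the Paley–Zygmund inequality, $\Pr(|g|\ge\sqrt d/2)\ge3/16$. The claim follows because $1+\sqrt{\pi\Lambda}\le\frac52\sqrt\Lambda$. ∎

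**Lemma 3.** *For $z\in\mathbb R^d$ and $\tau>0$, one batch of at most $\|z\|_K^2/\tau^2+d+1$ queries estimates $\langle z,\theta\rangle$ with an error of variance proxy $\tau^2$.*

*Proof.* By Carathéodory's theorem, $z=\sum_ic_ia_i$ with at most $d+1$ nonzero terms, $a_i\in\mathcal A$ and $\sum_i|c_i|\le\|z\|_K$. Query $a_i$ exactly $n_i=\lceil|c_i|\,\|z\|_K/\tau^2\rceil$ times, and combine the sample means with weights $c_i$. The error has variance proxy $\sum_ic_i^2/n_i\le\tau^2$. ∎

### A.2 The random objective

**Coordinates.** The seed contains a uniformly random orthogonal matrix $U$ and an independent uniform vector $\zeta\in[0,1)^d$. Define
$$\beta=\frac{\varepsilon}{10\sqrt\Lambda\,\ell_*},\qquad x=\beta^{-1}U^\top T^\top\theta+\zeta .$$
Then
$$\theta=\beta T^{-\top}U(x-\zeta),\qquad \langle w,x\rangle=\beta^{-1}\langle TUw,\theta\rangle+\langle w,\zeta\rangle.\tag{2}$$
By Lemma 3, the learner can measure any linear functional of $x$.

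**Tree.** The leaves, at level 0, are the coordinates $1,\dots,d$. Level $j$ is formed by grouping the nodes of level $j-1$ into as few groups of size at most $k_j$ as possible. Level $J$ then consists of a single root $o$.

Each node $v$ carries the set of coordinates below it. We write $\mathbb Z^v$ for the integer vectors on these coordinates and $y_v$ for the restriction of $y$ to them. Vectors are padded with zeros when needed. There are at most $Jd\le d^2$ internal nodes and at most $d^2$ edges.

**Scores.** For each internal node $u$ and each $y\in\mathbb Z^u$, the seed contains an independent standard Gumbel variable $G_u(y)$. Put $b_j=q^{-j}$. For a leaf $i$ and a node $u$ of level $j\ge1$, define
$$S_i(y)=-\tfrac12(y-x_i)^2,\qquad S_u(y)=\sum_{v\text{ child of }u}S_v(y_v)+\frac{b_j}t\,G_u(y).$$
Define also
$$R_u(y)=\frac{\max S_u-S_u(y)}{b_j},\qquad L_u(s)=\{y:R_u(y)\le s\},\qquad W_u=\sum_{y\in\mathbb Z^u}e^{-2tR_u(y)} .$$
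These objects depend only on $\theta$ and the seed, so they are common to the two runs.

Condition on $x$ and on the Gumbel variables strictly below $u$, and apply Lemma 1 with
$$\mu_y=\frac t{b_j}\sum_vS_v(y_v).\tag{3}$$
Then $L_u(s)=N(ts)$, and hence
$$\mathbb EW_u=\int_0^\infty2te^{-2ts}\,\mathbb E|L_u(s)|\,ds\le2.\tag{4}$$

The hypothesis $Z<\infty$ holds by induction on the level. Indeed, $Z$ factorizes over the children. A leaf contributes a convergent Gaussian sum. For an internal child $v$, we have $tb_{j-1}/b_j=2\Lambda$, so its factor is a finite multiple of $\sum_ye^{-2\Lambda R_v(y)}\le W_v<\infty$.

### A.3 Properties of a typical seed

Put $r=\lceil\Lambda e^{4t}\rceil$. Consider the following properties.

- **(P1)** Every internal node $u$ has $|L_u(4)|\le r$.
- **(P2)** For every internal node $u$ and every $y\in L_u(4)$, we have $y_v\in L_v(1)$ for each internal child $v$, and $|y_i-x_i|\le2$ for each leaf child $i$.
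- **(P3)** If $w$ is a standard basis vector or a difference of two members of some $L_u(4)$, then $\|TUw\|_K\le5\ell\sqrt{\Lambda/d}\,|w|$. If $w=y-x$ with $y\in L_o(4)$, then $\|T^{-\top}Uw\|_{\mathcal A}\le5\ell_*\sqrt{\Lambda/d}\,|w|$.

By induction on the level, (P2) implies
$$\|y-x_u\|_\infty\le2\qquad\text{for all }y\in L_u(4).\tag{5}$$

**Lemma 4.** *Properties (P1)–(P3) hold together with probability at least $1-Cd^2r^2e^{-\Lambda}$. Moreover, $\Pr(|L_o(\gamma_J)|>1)\le\rho/2$.*

*Proof.* By Lemma 1, (P1) fails at a given node with probability at most $(1-e^{-4t})^r\le e^{-\Lambda}$. The same lemma gives
$$\Pr(|L_o(\gamma_J)|>1)\le1-e^{-t\gamma_J}\le\rho/2.$$

For (P2), fix $u$ and a child $v$, and condition as in (3). We have $\Pr(y\in L_u(4))\le e^{4t}e^{\mu_y}/Z$. The weights $e^{\mu_y}/Z$ form a product distribution over the children, so we may sum out all children other than $v$.

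If $v$ is internal, the conditional probability of a violation at $v$ is thus at most
$$e^{4t}\sum_{z:R_v(z)>1}e^{-2\Lambda R_v(z)}\le e^{6t-2\Lambda}W_v .$$
By (4), its expectation is at most $2e^{-\Lambda}$.

If $v$ is a leaf $i$, then
$$\max S_i-S_i(z)\ge\tfrac12(z-x_i)^2-\tfrac18\ge|z-x_i|-1.$$
Since $t/b_1=2\Lambda$, the probability of a violation is at most
$$e^{4t}\sum_{z\in\mathbb Z:\,|z-x_i|>2}e^{-2\Lambda(|z-x_i|-1)}\le4e^{4t-2\Lambda}\le2e^{-\Lambda}.$$

For (P3), we first check that the relevant vectors are independent of $U$. Given $U$, the fractional part $x-\lfloor x\rfloor$ is uniform on $[0,1)^d$. Given $(U,\zeta)$, the reindexed variables $G'_u(y)=G_u(y+\lfloor x_u\rfloor)$ are independent standard Gumbel variables. Hence the pair $(x-\lfloor x\rfloor,G')$ is independent of $U$.

All the sets $L_u(4)-x_u$ are functions of this pair. Condition on it. If (P1) holds, then (P3) concerns at most $3d^2r^2$ fixed vectors, and Lemma 2(b) applies to each of them. A union bound completes the proof. ∎

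### A.4 The learner

Put
$$\tau_j^2=\frac{b_j^2\gamma_j^2}{32k_j\Lambda}.$$
Round $j$ consists of a measurement step and a selection step. Every measurement uses its own fresh queries.

**Measurement in round 1.** Obtain an estimate $\hat x_i$ of each $x_i$ with variance proxy $\tau_1^2/16$. Set
$$\hat L_i=\{y\in\mathbb Z:|y-\hat x_i|\le3\},\qquad \hat S_i(y)=-\tfrac12(y-\hat x_i)^2 .$$

**Measurement in round $j\ge2$.** Each node $v$ of level $j-1$ has a finite nonempty list $\hat L_v$ from the previous round. Fix $y^0\in\hat L_v$. For $y\in\hat L_v$,
$$S_v(y)-S_v(y^0)=\langle y-y^0,x_v\rangle+\text{a quantity determined by }y,\ y^0\text{ and the seed}.$$
For each $y\ne y^0$, measure the inner product with variance proxy $\tau_j^2$. Let $\hat S_v(y)$ be the resulting estimate of the difference, and put $\hat S_v(y^0)=0$.

**Selection in round $j$.** For each node $u$ of level $j$, form the pool $P_u=\prod_v\hat L_v$ over its children. Give each $y\in P_u$ the provisional score
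$$\tilde S_u(y)=\sum_v\hat S_v(y_v)+\frac{b_j}tG_u(y).$$
If $j<J$, keep
$$\hat L_u=\{y\in P_u:\tilde S_u(y)\ge\max_{P_u}\tilde S_u-2b_j\}.$$
If $j=J$, let $\hat y$ maximize $\tilde S_o$ over $P_o$, and return
$$\hat\theta=\beta T^{-\top}U(\hat y-\zeta).$$

The learner stops and returns $0$ if a list has more than $r$ members or if a batch would exceed the budget (1). We analyze it without this rule, and show that the rule is not triggered on the good event defined next.

### A.5 Analysis

**Measurement errors.** For each node $u$ of level $j\ge1$, we can write
$$\tilde S_u(y)=S_u(y)+c_u+e_u(y),$$
where $c_u$ does not depend on $y$ and the error $e_u(y)$ is as follows.

For $j\ge2$, condition on the seed and the earlier rounds. The pool is then fixed, and $e_u(y)$ is a sum of at most $k_j$ independent errors, each with variance proxy $\tau_j^2$. Set $D_u=P_u$.

For $j=1$, condition on the seed and write $\xi_i=\hat x_i-x_i$. We may take $e_u(y)=\sum_i(y_i-x_i)\xi_i$. Set $D_u=\{y\in\mathbb Z^u:\|y-x_u\|_\infty\le4\}$. If all $|\xi_i|\le1$, then $P_u\subseteq D_u$. Each inequality $|\xi_i|\le1$ fails with probability at most $2e^{-\Lambda}$.

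In both cases, $D_u$ is fixed under the conditioning, and $e_u(y)$ has variance proxy $k_j\tau_j^2$ for $y\in D_u$. We require
$$|e_u(y)|\le\frac{b_j}4\big(\gamma_j+R_u(y)\big)\qquad\text{for all }y\in D_u.\tag{6}$$
The tolerance grows with $R_u(y)$, so the union bound does not depend on the size of the pool. The conditional probability that (6) fails is at most
$$\sum_y2\exp\!\big(-\Lambda(1+R_u(y)/\gamma_j)^2\big)\le2e^{-\Lambda}W_u .$$
By (4), the unconditional probability is at most $4e^{-\Lambda}$.

Call a run *good* if (P1)–(P3) hold, all $|\xi_i|\le1$, and (6) holds at every internal node. Since $r^2\le4\Lambda^2e^{\Lambda/2}$, for large $C_0$ we have
$$\Pr(\text{the run is not good})\le Cd^2\Lambda^2e^{-\Lambda/2}\le\rho\delta/4.\tag{7}$$

**The lists are correct.** We claim that in a good run,
$$L_u(1)\subseteq\hat L_u\subseteq L_u(4)\quad\text{at levels }1,\dots,J-1,\qquad\text{and}\qquad\hat y\in L_o(\gamma_J).\tag{8}$$

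We use induction on the level $j$ of $u$. Each leaf list contains all integers within distance 2 of $x_i$. Together with (P2) and the induction hypothesis, this gives $L_u(1)\subseteq P_u$.

For $y\in P_u$, put $\psi(y)=(\tilde S_u(y)-c_u-\max S_u)/b_j$. By (6),
$$-\tfrac54R_u(y)-\tfrac14\gamma_j\le\psi(y)\le-\tfrac34R_u(y)+\tfrac14\gamma_j .$$
The pool contains the true maximizer, so $|\max_{P_u}\psi|\le\gamma_j/4$.

Suppose $j<J$, so that $\gamma_j=1$. If $R_u(y)\le1$, then $\psi(y)\ge-3/2\ge\max\psi-2$, and $y$ is kept. Conversely, if $y$ is kept, then $-\frac34R_u(y)+\frac14\ge-\frac94$, so $R_u(y)\le10/3$.

At the root, the provisional maximizer satisfies $-\frac34R_o(\hat y)+\frac14\gamma_J\ge-\frac14\gamma_J$. Thus $R_o(\hat y)\le\frac23\gamma_J$, which proves (8).

**Accuracy.** In a good run, (5) and (8) give $|\hat y-x|\le2\sqrt d$. By (2) and (P3),
$$\|\hat\theta-\theta\|_{\mathcal A}=\beta\|T^{-\top}U(\hat y-x)\|_{\mathcal A}\le10\beta\sqrt\Lambda\,\ell_*=\varepsilon .$$

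**Replicability.** If both runs are good and $L_o(\gamma_J)$ is a singleton, then (8) shows that the outputs coincide. By (7) and Lemma 4, they differ with probability at most $2\cdot\rho\delta/4+\rho/2\le\rho$.

**Number of samples.** In a good run, no list has more than $r$ members. Every measured vector $w$ is a nonzero integer vector covered by (P3). By (2) and Lemmas 2 and 3, the number of queries needed to measure $\langle w,x\rangle$ with variance proxy $\tau^2\le1$ is at most
$$\frac{\|TUw\|_K^2}{\beta^2\tau^2}+d+1\le\frac{2500\,\Lambda^2(\ell\ell_*)^2|w|^2}{d\,\varepsilon^2\tau^2}+d+1\le\frac{C\Lambda^4d\,|w|^2}{\varepsilon^2\tau^2}.$$

By (5), the measured differences have entries bounded by 4. The nodes of a level partition the coordinates, so the sum of $|w|^2$ over a round is at most $16rd$. Round $j$ therefore costs at most
$$\frac{C\Lambda^4rd^2}{\varepsilon^2\tau_j^2}\le C\Lambda^6e^{4t}q^{2j}\,\frac{d^2}{\varepsilon^2}\,\frac{k_j}{\gamma_j^2}.$$
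Summing over $j$ gives (1). In particular, the stopping rule is never triggered in a good run. This proves Proposition 1 and Theorem 1. ∎

## B Proof of Theorem 2 (efficiency)

Put $M=2d/(\rho\delta)$. Apply Proposition 1 with
$$q=\frac{32C_0}\alpha,\qquad\Lambda=\max\{q/2,\;C_0\log M\},\qquad t=\frac{2\Lambda}q .$$
Take every $k_j$ equal to $k=\lceil q^{8/\alpha}\rceil$, and take $J=\max\{1,\lceil\log_kd\rceil\}$. The hypotheses of the proposition hold, and
$$e^{4t}\le e^4M^{\alpha/4},\qquad q^{2J}\le q^2d^{\alpha/4},\qquad\Lambda^6t^2=O_\alpha(M^{\alpha/2}).$$
Substituting in (1) gives the sample bound.

Because of the stopping rule, each pool has at most $r^k=M^{O_\alpha(1)}$ members. There are at most $d^2$ pools. Each score involves polynomially many arithmetic operations and seed entries, so the running time is polynomial. ∎

## C Proof of Theorem 3 (necessity)

In Appendices C and D, the noise is standard Gaussian and $\rho,\delta\le1/80$. Fix an $(\varepsilon,\delta)$-accurate, $\rho$-replicable learner that uses $n$ samples. Let $B$ be the closed unit ball of $\|\cdot\|_{\mathcal A}$.

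For a fixed seed, define the *cells*
$$C_y=\{\theta:\Pr\nolimits_\theta(\hat\theta=y)>3/4\}.$$
Let $Y(\theta)=y$ on $C_y$, and let $Y(\theta)=\bot$ outside all cells.

**Lemma 5.** *For every prior $\pi$ on $\theta$, some seed has the following properties.*

1. *There are countably many nonempty cells, and points in different cells are more than $1/\sqrt n$ apart in $\|\cdot\|_{\mathcal A}$.*
2. *Over the prior and the noise, $\Pr(\hat\theta\ne Y(\theta))\le12\rho$. In particular, $\pi(Y=\bot)\le12\rho$.*
3. *The cells with $\pi(C_y)\le2\sup_z\pi(z+\varepsilon B)$ have total mass at least $3/4$.*

*Proof.* For any seed, the chain rule bounds the Kullback–Leibler divergence between the transcripts under $\theta$ and $\theta'$ by $n\|\theta-\theta'\|_{\mathcal A}^2/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt n\,\|\theta-\theta'\|_{\mathcal A}/2$.

The cells are therefore open. Being disjoint, they are countable in number. Parameters in different cells have output laws at total variation distance more than $1/2$, which gives the separation in part 1.

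Let $c(\theta)$ be the probability that two runs with the given seed agree. By Markov's inequality, some seed satisfies both
$$\mathbb E_\pi[1-c(\theta)]\le3\rho\qquad\text{and}\qquad\Pr(\|\hat\theta-\theta\|_{\mathcal A}>\varepsilon)\le3\delta .$$
The number $c(\theta)$ is at most the largest atom of the output law. Hence $\Pr_\theta(\hat\theta\ne Y(\theta))\le4(1-c(\theta))$, whether or not $\theta$ lies in a cell. This proves part 2.

The set of $\theta$ that lie in some $C_y$ but outside $y+\varepsilon B$ has mass at most $\frac43\cdot3\delta=4\delta$. The cells with more than half of their mass in this set thus have total mass at most $8\delta$. All other cells satisfy the inequality in part 3, and their total mass is at least $1-12\rho-8\delta\ge3/4$. ∎

Now let $\pi$ be uniform on $NB$ for a large $N$. Put $D_y=C_y\cap NB$ and $\eta=1/(2\sqrt n)$. The sets $D_y+\eta B$ are disjoint and lie in $(N+\eta)B$.

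For a cell as in part 3, $\operatorname{vol}(D_y)\le2\varepsilon^d\operatorname{vol}(B)$. The Brunn–Minkowski inequality gives
$$\operatorname{vol}(D_y+\eta B)\ge\operatorname{vol}(D_y)\Big(1+\frac\eta{2\varepsilon}\Big)^d\ge\operatorname{vol}(D_y)\Big(1+\frac{d\eta}{2\varepsilon}\Big).$$
For the other cells we use $\operatorname{vol}(D_y+\eta B)\ge\operatorname{vol}(D_y)$. Summing and dividing by $\operatorname{vol}(NB)$, we obtain
$$\Big(1+\frac\eta N\Big)^d\ge1-12\rho+\frac34\cdot\frac{d\eta}{2\varepsilon}.$$
Letting $N\to\infty$ gives $\sqrt n\ge d/(64\varepsilon\rho)$. ∎

## D Proof of Theorem 4 (rounds)

### D.1 One isotropic observation

We use two classical results. Let $X,X'$ be standard Gaussian vectors with correlation $\varrho\in[0,1)$ in each coordinate, and let $\Pr(X\in A)=p$.

- Hypercontractivity (Nelson, 1973) gives $\Pr(X,X'\in A)\le p^{2/(1+\varrho)}$.
- Borell's theorem (Borell, 1985) states that, among sets of measure $p$, the probability $\Pr(X,X'\in A)$ is largest for a halfspace.

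**Lemma 6.** *Let $\theta$ be Gaussian with precision matrix $P\succeq\lambda I$, and let $\kappa\ge1$. Observe $\theta+N(0,I/(\kappa\lambda))$, and draw $\theta'$ independently from the posterior. If $\Pr(\theta\in A)=e^{-h}$, then*
$$\Pr(\theta'\in A\mid\theta\in A)\le e^{-h/(3\kappa)}.\tag{9}$$
*If also $h\ge4$, then*
$$\Pr(\theta'\notin A\mid\theta\in A)\ge\frac1{25}\min\Big\{1,\sqrt{\frac h{2\kappa}}\Big\}.\tag{10}$$

*Proof.* Standardize $\theta$ in an eigenbasis of $P$. The coordinate pairs of $(\theta,\theta')$ are independent. The pair corresponding to an eigenvalue $p_i$ has correlation
$$\frac{\kappa\lambda}{p_i+\kappa\lambda}\le\varrho:=\frac\kappa{1+\kappa}.$$
The Hermite expansion of $\mathbf 1_A$ shows that $\Pr(\theta,\theta'\in A)$ is nondecreasing in each of these nonnegative correlations. We may therefore assume that all of them equal $\varrho$.

Inequality (9) now follows from hypercontractivity, since $2/(1+\varrho)-1=1/(2\kappa+1)\ge1/(3\kappa)$.

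For (10), Borell's theorem reduces the claim to a half-line $(s,\infty)$ of Gaussian measure $e^{-h}$. Here $s>0$. Integrating the density over $[s,s+1]$ gives $e^{-h}\ge e^{-1-(s+1)^2/2}$, so $s\ge\sqrt{2h-2}-1\ge\sqrt h/2$.

Write $X'=\varrho X+aZ$, where $Z$ is an independent standard Gaussian and $a=\sqrt{1-\varrho^2}\ge1/\sqrt{2\kappa}$. If $s<X\le s+a$ and $Z\le-1$, then $X'\le s$. Also, $\Pr(X>s+a\mid X>s)\le e^{-sa}$. The probability in (10) is therefore at least
$$\Pr(Z\le-1)(1-e^{-sa})\ge0.09\min\{1,sa\},$$
which suffices. ∎

### D.2 Parameters

Let $\mathcal A=B_2^d$, $Q=(d/\rho^2)^{1/J}$ and $c=10^{-9}/J$. Theorem 3 supplies the term $\rho^{-2}$ in Theorem 4. It also proves the whole theorem if $Q\rho^2<1/c$. Assume therefore that $Q\rho^2\ge1/c$, and put
$$\kappa=cQ\ge1,\qquad\lambda_j=\frac{d\,\kappa^j}{e^5\varepsilon^2},\qquad h_j=\frac d{(12\kappa)^j}.$$
Since $d=\rho^2Q^J$ and $12c\le1$,
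$$h_{J-1}=\frac{Q\rho^2}{(12c)^{J-1}}\ge48J,\qquad\frac{h_{J-1}}\kappa\ge\frac{\rho^2}c\ge10^9\rho^2.\tag{11}$$

We will derive a contradiction from the assumption
$$n\le\frac{d\lambda_0\,\kappa}{2J\,12^J\log(1+\kappa)}.\tag{12}$$
This proves the theorem, because $\log(1+\kappa)\le3\log(d/\rho)$.

Take the prior $\pi=N(0,I/\lambda_0)$. Using $\operatorname{vol}(B_2^d)\le(2\pi e/d)^{d/2}$, every Euclidean ball of radius $\varepsilon$ has prior mass at most
$$(e\lambda_0\varepsilon^2/d)^{d/2}=e^{-2d}.$$
Fix the seed given by Lemma 5. With probability at least $3/4$, the cell containing $\theta$ has prior mass at most $2e^{-2d}\le e^{-h_0}$.

### D.3 A more informative experiment

In round $j$, let $X_j$ be the matrix whose rows are the queries. Then $M_j=X_j^\top X_j$ has trace at most $n$. Let $M_j^+$ be the part of its spectral decomposition with eigenvalues greater than $\lambda_j$.

We give an observer two observations with independent noise, in this order:
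$$\text{(a)}\quad M_j^+\theta+N(0,M_j^+),\qquad\qquad\text{(b)}\quad\theta+N(0,I/\lambda_j).$$
From them the observer can form $\bar\theta\sim N(\theta,V^{-1})$, where $V=M_j^++\lambda_jI\succeq M_j$. The observer passes the vector
$$X_j\bar\theta+N(0,\,I-X_jV^{-1}X_j^\top)$$
to the learner. The covariance is positive semidefinite, and this vector has exactly the law of the responses in round $j$. The added noise carries no information about $\theta$.

Every design is a function of what the observer has already seen. The observer's posterior is therefore always Gaussian, and after round $j$ its precision is at least $\lambda_jI$.

At any moment, let $p(y)$ be the observer's posterior probability that $Y(\theta)=y$. Define the *surprise* to be $-\log p(Y(\theta))$. Initially it is at least $h_0$ with probability at least $3/4$.

### D.4 The surprise survives until the last observation

**Observation (a).** Condition on the observer's information after round $j-1$. Let $\mu_i$ be the nonzero eigenvalues of $M_j^+$. The mutual information between $\theta$ and observation (a) is at most
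$$\frac12\sum_i\log\Big(1+\frac{\mu_i}{\lambda_{j-1}}\Big)\le\frac n{2\lambda_j}\log(1+\kappa)=:I_j .$$
Here we used $\mu_i>\lambda_j$, $\sum_i\mu_i\le n$, and the fact that $\log(1+z)/z$ is decreasing.

Let $\Delta=\log\big(p_{\rm new}(Y)/p_{\rm old}(Y)\big)$ be the decrease in surprise. Its mean is the mutual information between $Y$ and the observation, so $\mathbb E\Delta\le I_j$. Also, $\mathbb Ee^{-\Delta}\le1$, so the negative part of $\Delta$ has mean at most 1. By Markov's inequality, (11) and (12),
$$\Pr\Big(\Delta>\frac{h_{j-1}}2\Big)\le\frac{2(I_j+1)}{h_{j-1}}=\frac{12^{j-1}n\log(1+\kappa)}{d\lambda_0\kappa}+\frac2{h_{j-1}}\le\frac1{12J}.\tag{13}$$

**Observation (b), for $j<J$.** Condition on the information after (a), and on a value $y$ of $Y$ whose surprise is at least $h_{j-1}/2$. Apply (9) with $A=\{Y=y\}$ and $\lambda=\lambda_{j-1}$. Its left side is the conditional mean of $p_{\rm new}(y)$, so
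$$\mathbb E[p_{\rm new}(y)\mid Y=y]\le e^{-h_{j-1}/(6\kappa)}=e^{-2h_j}.$$
By Markov's inequality, the new surprise is below $h_j$ with probability at most
$$e^{-h_j}\le\frac1{48J}.\tag{14}$$

Summing (13) and (14) over the rounds gives a total failure probability below $1/8$. With probability at least $1/2$, the surprise just before observation (b) of round $J$ is therefore at least $h_{J-1}/2\ge4$.

**The last observation.** Draw $\theta'$ independently from the observer's final posterior. By (10) and (11),
$$\Pr\big(Y(\theta')\ne Y(\theta)\big)\ge\frac1{50}\min\Big\{1,\sqrt{\frac{h_{J-1}}{4\kappa}}\Big\}\ge\frac1{50}\min\{1,10^4\rho\}>24\rho,$$
where the last step uses $\rho\le1/2000$.

On the other hand, the observer knows $\hat\theta$, so $(\theta',\hat\theta)$ has the same law as $(\theta,\hat\theta)$. Part 2 of Lemma 5 gives
$$\Pr\big(Y(\theta')\ne Y(\theta)\big)\le2\Pr\big(\hat\theta\ne Y(\theta)\big)\le24\rho .$$
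This contradiction refutes (12). ∎

## E Proof of Corollary 4

Use the set of feature vectors as the design set, within its linear span. Fix one state–action pair for each feature vector, and set $\hat V_{H+1}=0$.

For $h=H,\dots,1$, apply Corollary 1 with a fresh seed to the responses $(r_h+\hat V_{h+1}(s'))/H$. Use accuracy $\varepsilon/(2H^2)$, replicability parameter $\rho/H$ and failure probability $\delta/H$. Multiply the resulting predictor by $H$ and clip it to $[0,H-h+1]$ to obtain $\hat Q_h$. Set $\hat V_h(s)=\max_a\hat Q_h(s,a)$. The responses lie in $[0,1]$ and have linear means, so each step is an instance of our model. Return the greedy policy $\hat\pi$, with a fixed rule for ties.

If two runs have the same $\hat V_{h+1}$, they face the same environment at step $h$. A union bound over the first step at which they differ proves $\rho$-replicability.

With probability at least $1-\delta$, for all $h,s,a$,
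$$\big|\hat Q_h(s,a)-\mathbb E[r_h+\hat V_{h+1}(s')\mid s,a]\big|\le\frac\varepsilon{2H}.$$
Clipping does not increase this error, because the expectation lies in the clipping interval. Backward induction gives $\|\hat V_1-V_1^*\|_\infty\le\varepsilon/2$ and $\|\hat V_1-V_1^{\hat\pi}\|_\infty\le\varepsilon/2$. Hence $\hat\pi$ is $\varepsilon$-optimal.

Each of the $H$ regressions uses at most $d^{2+o(1)}H^6/(\varepsilon^2\rho^2)$ samples. ∎
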